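# The Limits of Inner-Outer Acceleration for General Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Prox-SDCA minimizes a weakly regularized loss by solving about $\sqrt Q$ problems whose Euclidean regularization is $Q$ times stronger. Shalev-Shwartz and Zhang asked whether this procedure extends to other regularizers. We prove a lower bound for every randomized outer loop that works by raising the weight of the regularizer. For the entropy, the best possible relative error after $T$ inner solves is exactly $(1-1/Q)^T$, so momentum gains nothing. For $L_p$ regularizers with $1<p<2$, the optimal number of solves is $\Theta(Q^{1/p}\log(1/\epsilon))$, and a new momentum rule attains it. We also characterize the smooth separable regularizers that admit the $\sqrt Q$ rate.

## 1 Introduction

This paper studies the problem
$$\min_{w\in\mathbb R^d}P(w)\qquad\text{where}\qquad P(w)=f(w)+\lambda g(w).\tag{1}$$
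Here $f$ is convex, $g$ is a known regularizer, and $\lambda>0$. The motivating case is an empirical loss $f(w)=\frac1n\sum_i\phi_i(X_i^\top w)$, possibly restricted to a convex set. For example, when the data are bounded in $L_\infty$, one takes $g$ to be the entropy, or a squared $L_p$ norm with $p$ close to $1$ [12].

Suppose the losses are $(1/\gamma)$-smooth and the data have norm at most $R$. Shalev-Shwartz and Zhang [13] showed that Prox-SDCA runs in nearly linear time once the regularization weight reaches $R^2/(\gamma n)$. This holds whenever $g$ is $1$-strongly convex with respect to the relevant norm, Euclidean or not. For smaller $\lambda$ they add an outer loop that raises the weight to $\lambda+\kappa$. It makes $\tilde O(\sqrt Q)$ calls to the inner solver, where
$$Q=(\lambda+\kappa)/\lambda .$$
This count uses only the convexity of $f$, but it is confined to Euclidean geometry. Open Problem 2 of [13] asks whether the procedure extends to more general regularizers.

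We study how far it extends when the inner problems are obtained by strengthening $g$. The outer loop may be any randomized procedure. Each call returns the exact minimizer of $P+\kappa g+r$, where $r$ is a convex function of the procedure's choice. Our main result is that, for every separable or block separable $g$ and every $\theta\in(0,1)$, the worst-case relative error after $T$ calls is at least
$$\left[1-\theta-\frac1{Q\,\omega(\theta)}\right]_+^{\,T}.$$
The modulus $\omega(\theta)$ is the largest fraction of the change in the slope of $g$ along a segment that can occur in the first $\theta$ fraction of that segment.

The table gives the resulting number of calls per digit of accuracy, up to constants. The first row is known, and is recovered by the same formula.

| Regularizer | Without momentum | Optimal outer loop |
|---|---|---|
| Squared $L_2$ norm | $Q$ | $\sqrt Q$ |
| Separable strongly convex polynomial | $Q$ | $\sqrt Q$ (**this paper**) |
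| Square or $p$'th power of the $L_p$ norm, $1<p<2$ | $Q$ | $Q^{1/p}$ (**this paper**) |
| Entropy | $Q$ | $Q$, with the exact rate (**this paper**) |

These results concern black-box outer loops. They are not runtime lower bounds for all algorithms.

**Technical contribution:** The lower bound hides a sequence of disjoint sets of coordinates, each attached to one level of a multiclass hinge loss. Near the starting point, the strengthened regularizer prevents a newly discovered set from moving by more than a $\theta$ fraction of the required distance. Each call therefore uncovers one level. The sets shrink geometrically, and their ratio gives the rate above.

The matching algorithms reduce acceleration to a scalar inequality, which is enforced separately in each coordinate. For $L_p$, the difficulty is that the curvature blows up whenever a coordinate crosses zero. We use slightly more momentum while a coordinate approaches zero, and show that this pays for the crossing.

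**Additional related work:** Euclidean outer loops go back to Güler [7] and were developed in [13, 10]. Lan and Zhou [9] obtained the accelerated finite-sum complexity for arbitrary norms with a direct method, which settles the runtime version of the open problem. Doikov and Nesterov [3] gave a non-Euclidean outer loop that contracts the objective. In the original variables, its inner regularizers need not dominate $\kappa g$. Our bounds show that some such departure is necessary.

The closest lower bounds concern first-order methods under relative smoothness. Dragomir et al. [4] ruled out acceleration using a specially constructed regularizer, and Aguirre and Ostrovskii [1] ruled it out for the entropy. The latter anticipates our qualitative conclusion for the entropy. We allow exact solutions of arbitrary strengthened problems, determine the exact linear rate, and obtain tight intermediate exponents.

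Accelerated Bregman methods [8, 17] rely on a triangle scaling inequality. It fails, with any uniform constant, for both $|x|^p$ and $x^2+x^4$ on $\mathbb R$. Our construction builds on the staggered maximum of Nemirovski and Yudin [11] and on the use of random hidden directions, as in [15]. Our momentum rules borrow from dual averaging [16] and coordinatewise adaptive steps [6].

## 2 Preliminaries

Convex functions are closed and may take the value $+\infty$. We write $[a]_+=\max\{a,0\}$ and let $w^*$ be the minimizer of $P$. The **Bregman divergence** of $h$ is
$$B_h(u,w)=h(u)-h(w)-\nabla h(w)^\top(u-w).$$
We use the standard three-point inequality (see [2]). If $F-h$ is convex, $w$ minimizes $F$, and $h$ is differentiable at $w$, then
$$F(u)\ge F(w)+B_h(u,w)\quad\text{for all }u.\tag{2}$$

A regularizer is **block separable** if $g(w)=\sum_{i=1}^N\psi(w_i)$ with $w_i\in\mathbb R^k$, and **separable** if $k=1$. We assume that $\psi$ is strictly convex, superlinear, and differentiable on the interior of its domain, and that its gradient blows up at the boundary of the domain. Its **modulus** is
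$$\omega(\theta)=\sup_{x,\;v\ne0}\ \frac{v^\top(\nabla\psi(x+\theta v)-\nabla\psi(x))}{v^\top(\nabla\psi(x+v)-\nabla\psi(x))}\in(0,1],$$
where $x$ and $x+v$ range over the interior of the domain.

We measure the quality of a starting point by
$$E(w)=P(w)-P(w^*)+\lambda B_g(w^*,w).$$
When $g$ is minimized at $0$, $E(0)$ is at most the initial duality gap used in [13].

An **outer procedure** knows $g,\lambda,\kappa$, an interior starting point $w^{(0)}$, and a positive number $\xi\ge E(w^{(0)})$. It does not know $f$. In a **call** it submits a convex function $r$ and receives
$$w=\arg\min_u\,[P(u)+\kappa g(u)+r(u)]$$
together with $P(w)$, or a report that the problem is infeasible. The procedure may be adaptive and randomized, and may output any point $\hat w$.

Let $\mathcal E_g(Q,T)$ be the minimax value of $\mathbb E[P(\hat w)-P(w^*)]/\xi$ after $T$ calls, with the supremum taken over the dimension. Let $T_g(Q,\epsilon)$ be the least $T$ with $\mathcal E_g(Q,T)\le\epsilon$, for $\epsilon\in(0,1)$. Neither quantity changes when $g$ is multiplied by a positive constant.

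The **plain iteration** [2] is $w^+=\arg\min_u[P(u)+\kappa B_g(u,w)]$. Write $\Delta(w)=P(w)-P(w^*)$. Then $\Delta(w^+)\le\Delta(w)$, and (2) gives
$$\Delta(w^+)+(\lambda+\kappa)B_g(w^*,w^+)\le\kappa B_g(w^*,w).$$
Combining these two inequalities with weights $1-1/Q$ and $1/Q$ yields
$$E(w^+)\le(1-1/Q)\,E(w).\tag{3}$$

## 3 Main Results

Section 3.1 states the lower bound, Section 3.2 gives the matching procedures, and Section 3.3 characterizes the $\sqrt Q$ rate. The lower bound is proved in Section 4. The scalar inequalities behind the procedures are proved in the appendix.

### 3.1 The lower bound

**Theorem 1.** *For every block separable $g$, every $Q>1$, every $T\ge1$, and every $\theta\in(0,1)$,*
$$\mathcal E_g(Q,T)\ge\left[1-\theta-\frac1{Q\,\omega(\theta)}\right]_+^{\,T}.$$

Since $1-2\theta\ge e^{-4\theta}$ for $\theta\le1/4$, we obtain the following.

**Corollary 1.** *If $\theta\le1/4$ and $Q\theta\,\omega(\theta)\ge1$, then $T_g(Q,\epsilon)\ge\frac1{4\theta}\log(1/\epsilon)$.*

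Letting $\theta\to0$ and comparing with (3) gives an exact result.

**Corollary 2.** *If $\omega\equiv1$, then $\mathcal E_g(Q,T)=(1-1/Q)^T$ for all $Q$ and $T$. The plain iteration is then minimax optimal.*

**Remark 1.** Up to scaling and a linear term, the hard $f$ is the smooth max-of-hinge loss of [13], restricted to a polytope. The bound continues to hold if the polytope is revealed in advance and each call also returns the gradient of the loss.

### 3.2 Coordinatewise momentum

Let $g$ be separable, with $\psi$ finite on $\mathbb R$. We treat two cases:

* **Case I:** $\psi(x)=|x|^p/p$ with $1<p<2$. We write $q=p/(p-1)$.
* **Case II:** $\psi\in C^2(\mathbb R)$, $\psi''>0$, and $\omega(\theta)\le K\theta$ for all $\theta$, where $K\ge1$.

The options below describe a single coordinate. The scalars $x_t,y_t,\zeta_t,s_t,v_t$ denote that coordinate of $w^{(t)},y^{(t)},\zeta^{(t)},s^{(t)},v^{(t)}$. The constants $b=b(p)$ and $A=A(K)$ are chosen in the appendix.

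> **Procedure Coordinatewise Momentum (one stage)**
>
> **Input:** $w^{(0)}$, $\theta\in(0,1)$, and $T$.
>
> **Iterate** for $t=0,\dots,T-1$:
> 1. Compute $\zeta^{(t)}$ by Option I or II, and let $y^{(t)}=(1-\theta)w^{(t)}+\zeta^{(t)}$.
> 2. Call $w^{(t+1)}=\arg\min_u[P(u)+\kappa B_g(u,y^{(t)})]$.
> 3. Let $s^{(t)}=\nabla g(y^{(t)})-\nabla g(w^{(t+1)})$ and $v^{(t+1)}=v^{(t)}-s^{(t)}$.
>
> **Output:** $\bar w=\frac1T\sum_{t=1}^Tw^{(t)}$.
>
> **Option I:** Start from $v_0=\psi'(\theta x_0/b)$. Let $\beta_t=b$ if $x_t\,\mathrm{sign}(v_t)\ge-\frac b2|v_t|^{q-1}$, and $\beta_t=b+b^{p^2}$ otherwise. Set $\zeta_t=\beta_t\,\mathrm{sign}(v_t)|v_t|^{q-1}$.
>
> **Option II:** Start from $v_0=0$. Let $I_t$ be the smallest interval containing $x_0,y_0,x_1,\dots,y_{t-1},x_t$, and let $\rho_t=\max_{I_t}\psi''$. Set $\zeta_t=\theta x_0+v_t/(A\rho_t)$.

To state the guarantees together, we set $p=2$ in Case II. Constants denoted by $C$ depend only on $p$ in Case I and only on $K$ in Case II.

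**Lemma 1.** *In each case, the corresponding option satisfies, for every sequence $x_0,\dots,x_T$ and every $u\in\mathbb R$,*
$$\sum_{t=0}^{T-1}s_t\big(x_{t+1}-(1-\theta)x_t-\theta u\big)\le C\theta^pB_\psi(u,x_0).\tag{4}$$
*In addition, $B_\psi(x,y)\le CB_\psi(y,x)$ for all $x,y$.*

**Theorem 2.** *In both cases, $T_g(Q,\epsilon)\le CQ^{1/p}\lceil\log(1/\epsilon)\rceil$. The procedure is deterministic and submits only linear functions $r$.*

*Proof.* Optimality in step 2 gives $\kappa s^{(t)}\in\partial P(w^{(t+1)})$. Apply the subgradient inequality at $w^{(t)}$ and at $w^*$, with weights $1-\theta$ and $\theta$:
$$\Delta(w^{(t+1)})-(1-\theta)\Delta(w^{(t)})\le\kappa\,s^{(t)\top}\big(w^{(t+1)}-(1-\theta)w^{(t)}-\theta w^*\big).$$
Sum over $t$, use (4) in each coordinate, and use the convexity of $P$. We obtain
$$\Delta(\bar w)\le\frac{\Delta(w^{(0)})+C\kappa\theta^pB_g(w^*,w^{(0)})}{\theta T}.\tag{5}$$
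For $\theta=Q^{-1/p}$ we have $\kappa\theta^p\le\lambda$, so the numerator is $O(E(w^{(0)}))$. By (2), $\lambda B_g(\bar w,w^*)\le\Delta(\bar w)$. The last claim of Lemma 1 then gives $E(\bar w)\le(1+C)\Delta(\bar w)$. Hence a stage of $O(1/\theta)$ calls divides $E$ by $e$. Restarting from $\bar w$ after each stage proves the theorem. ∎

### 3.3 When is the square root attainable?

We say that $g$ is **fully accelerable with constant $K\ge1$** if $T_g(Q,1/e)\le K\sqrt Q$ for all $Q>1$.

**Theorem 3.**

1. *Let $g$ be separable, with $\psi\in C^2(\mathbb R)$ and $\psi''>0$. Then $g$ is fully accelerable with some constant if and only if $\sup_\theta\omega(\theta)/\theta<\infty$.*
2. *Let $\psi:\mathbb R^k\to\mathbb R$ be $1$-strongly convex with respect to a norm $\|\cdot\|$, with $0\le\psi(x)\le L\|x\|^2$. If $g$ is fully accelerable with constant $K$, then some Euclidean norm $|\cdot|$ satisfies $\|v\|\le|v|\le8K\sqrt L\,\|v\|$ for all $v$.*

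*Proof.* Suppose that $g$ is fully accelerable with constant $K$. For $\theta\le1/4$, Corollary 1 with $Q=1/(\theta\omega(\theta))$ gives $1/(4\theta)\le K/\sqrt{\theta\omega(\theta)}$. Thus
$$\omega(\theta)\le16K^2\theta,$$
and this is trivial for $\theta>1/4$. Together with Theorem 2, this proves part 1.

For part 2, Alexandrov's theorem provides a point $x$ at which $\nabla\psi$ is differentiable. Let $|v|^2=v^\top\nabla^2\psi(x)v$. Strong convexity gives $|v|\ge\|v\|$. Letting $\theta\to0$ in the bound on $\omega$, and then using convexity and $\psi\ge0$, we get
$$|v|^2\le16K^2\,v^\top(\nabla\psi(x+v)-\nabla\psi(x))\le16K^2\big(\psi(x+2v)-v^\top\nabla\psi(x)\big).$$
Replace $v$ by $tv$, divide by $t^2$, and let $t\to\infty$. This gives $|v|^2\le64K^2L\|v\|^2$. ∎

## 4 Proof of Theorem 1

We first treat a normalized problem. Let $\chi:[0,1]\to\mathbb R$ be strictly convex and differentiable, with $\chi(0)=\chi'(0)=0$. Put $a=\chi'(1)$. Let $0<2\eta<\theta$, and assume that $\delta:=\theta+a<1$. The objective is
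$$P(u)=f(u)+\sum_{i=1}^N\chi(u_i)\qquad\text{on}\qquad\mathcal U=\Big\{u\in[0,1]^N:\sum_iu_i\le M\Big\}.$$
The starting point is $0$, so $E(0)=P(0)-P(u^*)+\sum_i\chi(u^*_i)$.

A convex differentiable function $h$ on $[0,1]$ is **stiff** if
$$(h'(z)-h'(z_0))(z-z_0)\ge z+\eta\qquad\text{whenever }z_0\le\eta\text{ and }z\ge\theta-\eta .$$
An **$m$-call** minimizes $f(u)+\sum_ih_i(u_i)+r(u)$ over $\mathcal U$. Here $r$ is convex, the $h_i$ are strictly convex and differentiable, and all but at most $m$ of them are stiff.

**Lemma 2.** *For every $T$ and $\alpha\in(0,1)$ there is an integer $M$, depending only on $a,\theta,\eta,T,\alpha$, with the following property. For every $m$ and all sufficiently large $N$, there are a random convex loss $f$ and a fixed number $\xi\ge E(0)$ such that every procedure making $T$ $m$-calls satisfies*
$$P(\hat u)-P(u^*)\ge(1-\alpha)(1-\delta)^T\xi$$
*with probability at least $1-\alpha$.*

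*Proof.* **The instance.** Choose $V\ge1/\eta$ with $(V-3)/(V+T)\ge1-\alpha$. Put $V_{T+1}=V$ and $n_{T+1}=1$. For $j=T,\dots,1$, let
$$n_j=\left\lceil\frac{V_{j+1}}{1-\delta}\right\rceil,\qquad V_j=V_{j+1}+\delta n_j .$$
For $j\le T$ we have $V\le V_j\le n_j$ and $V_j\le V_{j+1}/(1-\delta)+1$. Therefore
$$V_1\le(V+T)(1-\delta)^{-T}.\tag{6}$$
Let $M=\sum_{j=1}^{T+1}n_j$. Draw disjoint sets $S_1,\dots,S_{T+1}\subseteq\{1,\dots,N\}$ of sizes $n_1,\dots,n_{T+1}$ uniformly at random. The *pieces of level $j$* are the affine functions
$$\ell_{j,i}(u)=V_j(1-u_i)+A_j(u)\quad(i\in S_j),\qquad A_j(u)=a\sum_{l\in S_1\cup\dots\cup S_{j-1}}(1-u_l).$$
They are nonnegative on $\mathcal U$. We combine them using the smooth max-of-hinge function
$$\phi(z)=\max\left\{\pi^\top z-\tfrac12\|\pi\|_2^2\ :\ \pi\ge0,\ \|\pi\|_1\le1\right\}.$$
This function is convex, smooth, symmetric, and nondecreasing in each entry. For $z\ge0$ it satisfies $\max_iz_i-\frac12\le\phi(z)\le\max_iz_i$. The maximizer has the form $\pi_i=[z_i-\nu]_+$, and $\pi_i\le1$ forces $\nu\ge\max_iz_i-1$. Hence entries that lie more than $1$ below the largest entry can be deleted without changing $\phi$.

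Let $f_t$ be $\phi$ applied to all pieces of levels $1,\dots,t$, and let $f=f_{T+1}$.

At the indicator vector of $\bigcup_jS_j$ all pieces vanish, so $P$ equals $M\chi(1)$ there. Thus
$$e_0:=M\chi(1)-P(u^*)\ge0 .$$
By symmetry, $e_0$ does not depend on the sets. At $u=0$, each piece of level $j$ equals $V_j+a\sum_{l<j}n_l\le V_1$. Also $\sum_i\chi(u_i)\le M\chi(1)$ on $\mathcal U$, by convexity. Hence $E(0)\le\xi:=V_1+e_0$.

**An idealized run.** Fix the random seed of the procedure, and consider the run in which call $t$ is answered using $f_t$ in place of $f$. In this run, the functions submitted in call $t$ depend only on $S_1,\dots,S_{t-1}$, and the output $\hat u$ depends only on $S_1,\dots,S_T$. Feasibility of a call does not depend on the loss, so infeasible calls need no further attention.

Let $u^{(t)}$ be the answer to call $t$. Define $\tilde f_t$ from $f_t$ by replacing each of the $n_t$ pieces of level $t$ with $V_t+A_t(u)$. Let $\tilde u^{(t)}$ be the answer that the same call would receive under $\tilde f_t$. This point depends only on $S_1,\dots,S_{t-1}$.

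Say that coordinate $i$ is *bad at time $t\le T$* if $\tilde u^{(t)}_i>1/V$ or if the submitted $h_i$ is not stiff. Say that it is *bad at time $T+1$* if $\hat u\in\mathcal U$ and $\hat u_i>1/V$. At each time $t$ there are at most $MV+m$ bad coordinates, and they are determined by $S_1,\dots,S_{t-1}$. The probability that some $S_t$ contains a coordinate that is bad at time $t$ is therefore at most
$$\frac{M(MV+m)}{N-M}.$$
This is at most $\alpha$ for large $N$. From now on we assume that the event does not occur.

**Each call uncovers one level.** Fix $t\le T$. Write $u=u^{(t)}$, $\tilde u=\tilde u^{(t)}$, and $\mu=\min_{i\in S_t}u_i$. Apply (2) to the two minimization problems and add the results. This gives
$$\sum_i\big(h_i'(u_i)-h_i'(\tilde u_i)\big)(u_i-\tilde u_i)\le(\tilde f_t-f_t)(u)-(\tilde f_t-f_t)(\tilde u)\le V_t\mu+\tfrac12 .$$
The last step uses $\tilde f_t\ge f_t$, and the fact that at $u$ the largest piece of $\tilde f_t$ exceeds the largest piece of $f_t$ by at most $V_t\mu$.

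Every term on the left is nonnegative. If $\mu\ge\theta-\eta$, then by stiffness the terms with $i\in S_t$ sum to at least $n_t(\mu+\eta)\ge V_t\mu+1$, a contradiction. Hence $\mu<\theta-\eta$, and some piece of level $t$ has value greater than
$$(1-\theta)V_t+A_t(u)+1 .$$
On the other hand, every piece of a level $j>t$ is at most
$$V_j+a\sum_{t\le l<j}n_l+A_t(u)=V_t-\theta\sum_{t\le l<j}n_l+A_t(u)\le(1-\theta)V_t+A_t(u).$$
So $f=f_t$ in a neighborhood of $u$. The point $u$ is then a local, and therefore global, solution of the call under the true loss. By induction on $t$, the true run coincides with the idealized run.

**The final error.** If $\hat u\notin\mathcal U$, the error is infinite. Otherwise we use the piece of level $T+1$ and the tangent inequality $\chi(z)+a(1-z)\ge\chi(1)$. Since $\chi\ge0$ and $\chi(1)\le a<1$, we get
$$P(\hat u)\ge(V-1)-\tfrac12+(M-1)\chi(1)\ge V-3+M\chi(1).$$
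Consequently, by (6),
$$\frac{P(\hat u)-P(u^*)}{\xi}\ge\frac{V-3+e_0}{V_1+e_0}\ge\frac{V-3}{V_1}\ge(1-\alpha)(1-\delta)^T.\qquad∎$$

**Deducing Theorem 1.** We may assume that $\theta+1/(Q\omega(\theta))<1$. Choose $x,v$ that nearly attain $\omega(\theta)$, and put $\chi_0(z)=B_\psi(x+zv,x)$. Then $\chi_0'(\theta)/\chi_0'(1)$ is close to $\omega(\theta)$. Choose $G$ slightly smaller than $(\lambda+\kappa)\chi_0'(\theta)$, and let
$$\chi=\lambda\chi_0/G,\qquad h=(\lambda+\kappa)\chi_0/G .$$
We have $h'(0)=0$ and $h'(\theta)>1$, so by continuity $h$ is stiff for all small $\eta$. Moreover, $a=\chi'(1)$ can be made arbitrarily close to $1/(Q\omega(\theta))$.

Embed $\mathcal U$ by $w_i=x+u_iv$, and start at $w^{(0)}=(x,\dots,x)$. On the image of $\mathcal U$ we have $g(w)=\sum_i\chi_0(u_i)+\ell(u)$ for a known affine function $\ell$. Take the loss to be $Gf(u)-\lambda\ell(u)$ on this image and $+\infty$ elsewhere.

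After division by $G$, problem (1) becomes the normalized problem, and every call becomes a $0$-call with $h_i=h$. Lemma 2 gives
$$\mathcal E_g(Q,T)\ge(1-\alpha)^2(1-\theta-a)^T.$$
Letting $\alpha\to0$ and $a\to1/(Q\omega(\theta))$ completes the proof. ∎

## 5 Applications

We now apply the results to specific regularizers.

### 5.1 Euclidean and polynomial regularization

For $\psi(x)=x^2/2$ we have $\omega(\theta)=\theta$, and Theorem 1 gives a factor of at least $1-2/\sqrt Q$ per call. The constant $2$ is sharp. A call evaluates the gradient of the Moreau envelope of $P$, whose condition number is $Q$, and the triple momentum method [14] then achieves the asymptotic factor $(1-1/\sqrt Q)^2$. This agrees with the exact Euclidean first-order bound of Drori and Taylor [5].

Next let $\psi$ be a polynomial with $\psi''>0$. On every interval, the maximum of $\psi''$ is at most a constant $K$ times its average, where $K$ depends only on the degree. This follows by rescaling the interval to $[0,1]$ and using the equivalence of norms in finite dimension. Hence $\omega(\theta)\le K\theta$, and $O(\sqrt Q\log(1/\epsilon))$ calls suffice, even though the curvature may be unbounded. Letting $v\to0$ in the definition shows that $\omega(\theta)\ge\theta$, so this order is optimal.

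### 5.2 Entropic regularization

For $\psi(x)=x\log x$, the ratio defining $\omega$ is
$$\frac{\log(1+\theta v/x)}{\log(1+v/x)},$$
which tends to $1$ as $x\to0$. By Corollary 2,
$$\mathcal E_g(Q,T)=(1-1/Q)^T .$$
Scaling $x$ and $v$ by a common factor leaves the normalized problem unchanged. The hard instances can therefore be placed in $\{w\ge0:\|w\|_1\le1\}$, where the entropy is $1$-strongly convex with respect to the $L_1$ norm.

With the choice $Q=R^2/(\lambda\gamma n)$ of [13], making $Q$ calls of one pass each costs as much as running Prox-SDCA with no outer loop.

### 5.3 $L_p$ regularization

**Theorem 4.** *Let $1<p<2$, and let $g(w)$ be $\|w\|_p^p$ or $\|w\|_p^2$. For $Q\ge16$,*
$$\tfrac14Q^{1/p}\log(1/\epsilon)\ \le\ T_g(Q,\epsilon)\ \le\ C_p\,Q^{1/p}\lceil\log(1/\epsilon)\rceil .$$

*Proof.* Let $\Psi(w)=\|w\|_p^p/p$. Taking $x=0$ shows that $\omega(\theta)\ge\theta^{p-1}$. Corollary 1 with $\theta=Q^{-1/p}$, together with Theorem 2, proves the claim for $\Psi$. By homogeneity, the hard instances can be placed in an arbitrarily small ball around $0$.

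Now let $g=\frac12\|w\|_p^2$. Off the coordinate hyperplanes,
$$\nabla^2g=\|w\|_p^{2-p}\,\nabla^2\Psi+(2-p)\|w\|_p^{2-2p}\,\nabla\Psi\nabla\Psi^\top .$$
For $z$ supported on a set $J$, the Cauchy-Schwarz inequality gives
$$(z^\top\nabla\Psi)^2\le\frac{\|w_J\|_p^p}{p-1}\,z^\top\nabla^2\Psi\,z .\tag{7}$$
In particular,
$$\|w\|_p^{2-p}\,\nabla^2\Psi\ \preceq\ \nabla^2g\ \preceq\ \frac{\|w\|_p^{2-p}}{p-1}\,\nabla^2\Psi .\tag{8}$$
Both functions are $C^1$, so the resulting convexity comparisons extend across the hyperplanes.

*Lower bound.* Fix $L>1$, and consider the points $w=(w',1)$ with $w'$ in a small ball around $0$. By (7) and (8), both $g-\Psi$ and $L\Psi-g$ are convex on this set. Hence an instance $f+L\lambda\Psi$ supported on the set is also an instance for $\lambda g$, with no larger value of $E(w^{(0)})$. Every call for $g$ is also a call for $\Psi$. The lower bound for $\Psi$ therefore applies with $1+\kappa/(L\lambda)$ in place of $Q$. Let $L\to1$.

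*Upper bound.* Let $m=\max\{\|u\|_p,\|w\|_p\}$. We claim that, up to constants depending on $p$,
$$B_g(u,w)\asymp m^{2-p}B_\Psi(u,w).\tag{9}$$
The upper estimate follows from (8). So does the lower estimate when $\|u-w\|_p\le m/2$, because the norm is then at least $m/2$ along the segment. Otherwise, the $(p-1)$-strong convexity of $g$ gives $B_g(u,w)\ge(p-1)m^2/8$, while $B_\Psi(u,w)=O(m^p)$. This proves (9), and with it $B_g(u,w)\le C_pB_g(w,u)$.

Given $\xi\ge E(w^{(0)})$, let
$$\rho=\|w^{(0)}\|_p+\sqrt{\frac{2\xi}{(p-1)\lambda}},\qquad\kappa'=\frac{\kappa\rho^{2-p}}{p-1}.$$
The ball of radius $\rho$ around $0$ contains $w^*$, and by (8) the function $\kappa'\Psi-\kappa g$ is convex on it. We may therefore run one stage of Option I on $P$ restricted to this ball, with $\kappa'\Psi$ in place of $\kappa g$.

We have $\rho^{2-p}B_\Psi(w^*,w^{(0)})=O(\xi/\lambda)$. If $\rho\le2\|w^{(0)}\|_p$, this follows from (9). Otherwise it follows from $\rho^2=O(\xi/\lambda)$ and $B_\Psi(w^*,w^{(0)})=O(\rho^p)$. So (5), with $\theta=Q^{-1/p}$, gives $\Delta(\bar w)=O(\xi/(\theta T))$. As before, $E(\bar w)=O(\Delta(\bar w))$. Thus $O(Q^{1/p})$ calls replace $\xi$ by $\xi/e$, and we restart. ∎

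### 5.4 Changing the regularizer between calls

Prox-SDCA requires only strong convexity with respect to the norm, so one might hope to do better with another auxiliary regularizer. For $L_p$, no separable choice on the unit ball helps, even if it is redesigned for every call.

**Theorem 5.** *Let $1<p<2$ and $g=\|w\|_p^p/(p(p-1))$ on the unit $L_p$ ball. Allow each call to minimize $P+H+r$, where $r$ is convex and $H(w)=\sum_iH_i(w_i)$ is any differentiable function that is $\kappa$-strongly convex with respect to $\|\cdot\|_p$ on that ball. If $Q':=(p-1)\kappa/(4\lambda)\ge16$, then expected relative error $\epsilon$ requires at least $\frac14Q'^{\,1/p}\log(1/\epsilon)$ calls in the worst case.*

*Proof.* Put $\theta=Q'^{-1/p}$ and $\eta=\theta/4$, and take $M$ from Lemma 2 with $a=\theta$. Choose $v>0$ so that $Mv^p\le1$ and $m=(\theta v)^{-p}$ is an integer. The map $w=vu$ embeds $\mathcal U$ in the unit ball.

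For any set $J$ of $m$ coordinates, the points $\frac{\theta v}4\mathbf 1_J$ and $\frac{3\theta v}4\mathbf 1_J$ lie in the ball, at distance $1/2$ from each other. Strong convexity gives
$$\frac{\theta v}2\sum_{i\in J}\big(H_i'(3\theta v/4)-H_i'(\theta v/4)\big)\ge\frac\kappa4 .$$
Hence fewer than $m$ coordinates violate
$$H_i'(3\theta v/4)-H_i'(\theta v/4)\ge\tfrac\kappa2(\theta v)^{p-1}.$$
Divide the objective by $G=\frac\kappa4\theta^{p-1}v^p$. Since $z-\eta\ge(z+\eta)/2$ for $z\ge3\eta$, every coordinate that satisfies the last inequality is stiff. Each call is thus an $m$-call. Finally,
$$a=\frac{\lambda v^p}{(p-1)G}=\theta ,$$
so Lemma 2, with $\alpha\to0$, gives relative error at least $(1-2\theta)^T\ge e^{-4\theta T}$. ∎

## 6 Discussion and Open Problems

Strengthening the regularizer gives the $\sqrt Q$ rate for a smooth separable regularizer exactly when its modulus is $O(\theta)$. The rate degrades to $Q^{1/p}$ for $L_p$ regularizers, and for the entropy no outer loop improves on the plain iteration. We have not shown that Theorem 1 is tight for every regularizer.

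**Open Problem 1.** Does the modulus determine the optimal number of calls for every separable regularizer, including those whose curvature concentrates on a fractal set?

**Open Problem 2.** Restricting to diagonal matrices transfers our $Q^{1/p}$ lower bound to Schatten norms. Is there a matrix version of Option I that attains it?

## A Proof of Lemma 1

Let $\sigma_t=s_t(y_t-x_{t+1})\ge0$. The left-hand side of (4) equals
$$\sum_{t=0}^{T-1}(s_t\zeta_t-\sigma_t)+\theta u(v_T-v_0).\tag{10}$$
When analyzing a single step, we drop the index $t$ and write $x_+,v_+,\dots$ for the quantities with index $t+1$.

### A.1 Option I

For $\psi(x)=|x|^p/p$ and any $p>1$, we have the standard estimate
$$B_\psi(x,y)\asymp(x-y)^2(|x|+|y|)^{p-2}.$$
It follows from homogeneity, compactness, and Taylor expansion near $x=y$. This proves the last claim of the lemma. Applied to the conjugate $\psi^*(v)=|v|^q/q$, it also gives constants $c_1,C_1>0$ such that
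$$B_{\psi^*}(v-s,v)\le C_1\big(s^2|v|^{q-2}+|s|^q\big),\qquad\sigma\ge c_1\big(s^2|y|^{2-p}+|s|^q\big).\tag{11}$$
For the second bound, note that $\sigma$ is the symmetrized divergence of $\psi^*$ between $\psi'(y)$ and $\psi'(y)-s$, and that $(p-1)(q-2)=2-p$.

Let $\Phi_t=\beta_t\psi^*(v_t)$. We show that, if $b$ is small enough in terms of $p$, then
$$\Phi_+-\Phi+s\zeta\le\sigma .\tag{12}$$
If $v=0$, the left-hand side is at most $2b|s|^q$, and (11) suffices.

Otherwise, multiply the primal quantities by a nonzero number $\nu$ and the dual quantities by $\psi'(\nu)$. This preserves the rule and scales both sides of (12) by $|\nu|^p$. We may thus assume that $v=1$, and (12) reduces to
$$\beta B_{\psi^*}(1-s,1)+(\beta_+-\beta)\,\psi^*(1-s)\le\sigma .\tag{13}$$
The first term is at most $2bC_1(s^2+|s|^q)$. Put
$$\tau=(3b/8)^{p-1}-(b/4)^{p-1}=\Theta(b^{p-1}).$$
Observe also that $\beta=b$ implies $x\ge-b/2$, and hence $y\ge b/2$. There are three cases.

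*Large step: $|s|\ge\tau$.* Here $s^2\le\tau^{2-q}|s|^q$ and $|1-s|\le2|s|/\tau$. The left-hand side of (13) is therefore
$$O\big(b^{p-1}+b^{p^2-p}\big)\,|s|^q ,$$
which is at most $c_1|s|^q$ for small $b$.

*Small step away from zero: $|s|<\tau$ and $|y|\ge b/4$.* The first term of (13) is at most
$$4bC_1s^2\le c_1(b/4)^{2-p}s^2\le\sigma .$$
It remains to check that $\beta_+\le\beta$. This is automatic unless $\beta=b$. In that case $\psi'(x_+)\ge(b/2)^{p-1}-\tau>0$ and $v_+>0$, so $\beta_+=b$.

*Small step near zero: $|s|<\tau$ and $|y|<b/4$.* Here $\beta=b+b^{p^2}$. The choice of $\tau$ gives $|x_+|\le3b/8$, and $v_+^{q-1}\ge3/4$ for small $b$. Hence $\beta_+=b$, and the second term of (13) is at most $-b^{p^2}/(2q)$ for small $b$. The first term minus $\sigma$ is at most
$$\sup_s\big(4bC_1s^2-c_1|s|^q\big)=O\big(b^{q/(q-2)}\big)=O\big(b^{p/(2-p)}\big).$$
Since $p/(2-p)>p^2$, inequality (13) holds for small $b$.

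This proves (12). We have $\beta_0=b$ and $\beta_T\ge b$, so (10) is at most
$$b\psi^*(v_0)-\theta uv_0+\sup_v\big[\theta uv-b\psi^*(v)\big]=bB_\psi\Big(\frac{\theta u}b,\frac{\theta x_0}b\Big)=b^{1-p}\theta^pB_\psi(u,x_0).\qquad∎$$

### A.2 Option II

Write $\mu(I)=\int_I\psi''$ for an interval $I$, and $|I|$ for its length. Letting $\theta\to0$ in the assumption on $\omega$ gives $\psi''(x)\le K\mu(J)/|J|$ for every interval $J$ with endpoint $x$. Hence
$$\max_I\psi''\le2K\mu(I)/|I| .$$
It follows that $\mu(I)\le2\mu(J)$ whenever $J\subseteq I$ and $|J|\ge(1-\frac1{4K})|I|$. Iterating, for every $L$ there is a constant $C(K,L)\ge1$ such that
$$\max_I\psi''\le C(K,L)\,\frac{\mu(J)}{|J|}\qquad\text{whenever }J\subseteq I\text{ and }0<|I|\le L|J|.\tag{14}$$
If $I$ has endpoints $x$ and $y$, and $J$ is the half of $I$ adjacent to $y$, then
$$\tfrac12|I|\,\mu(J)\le B_\psi(x,y)\le|I|\,\mu(I).\tag{15}$$
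Together, (14) and (15) prove the last claim of the lemma.

Let $C_0=C(K,11)$ and $A=10C_0$. By translation we may assume that $x_0=0$. Define
$$\Phi_t=\frac{v_t^2}{2A\rho_t},\qquad\ell=|x_+-y|,\qquad\tau=1-\frac\rho{\rho_+},\qquad H=\tau\rho\zeta^2 .$$
Then $\sigma=|s|\ell$ and $|s|\le\rho_+\ell$. Expanding the square gives
$$\Phi_+-\Phi+s\zeta=-\frac A2H+\tau s\zeta+\frac{s^2}{2A\rho_+}\le-5C_0H+\tau|s\zeta|+\frac\sigma4 .\tag{16}$$

We also have $|\zeta_t|\le2|I_t|$ for all $t$. Indeed, $\zeta_0=0$ and $|\zeta_+|\le|\zeta|+\ell$, and both $|\zeta|=|y-(1-\theta)x|$ and $\ell$ are distances between points of $I_+$.

Suppose that $\rho_+>\rho$, and choose $z\in I_+\setminus I$ with $\psi''(z)=\rho_+$. Let $J$ be the smallest interval containing $(1-\theta)x$, $y$, and $x_+$. Then $I_+=I\cup J$, so $z\in J$. Since $z$ lies outside an interval containing both $0$ and $x$,
$$\theta|z|\le|z-(1-\theta)x|\le|J|\le|\zeta|+\ell .$$
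There are two cases.

* If $\ell\le4|\zeta|$, then $|I_+|\le11|I|$, and (14) gives $\rho_+\le C_0\rho$. Hence $\tau|s\zeta|\le4C_0H$ and $\theta^2z^2(\rho_+-\rho)\le25C_0H$.
* If $\ell>4|\zeta|$, then $\tau|s\zeta|\le\sigma/4$. Also $|J|\le2\ell$, so (14), applied to the segment between $y$ and $x_+$ inside $J$, gives $\rho_+\le C_0|s|/\ell$. Hence $\theta^2z^2(\rho_+-\rho)\le4C_0\sigma$.

In both cases, (16) yields
$$\Phi_+-\Phi+s\zeta-\sigma\le-C_0H-\frac\sigma2\le-\frac{\theta^2z^2(\rho_+-\rho)}{25C_0}.$$
When $\rho_+=\rho$, the same bound holds with $z=0$.

We now sum over $t$ and use $\theta uv_T-\Phi_T\le5C_0\theta^2u^2\rho_T$. This shows that (10) is at most
$$5C_0\theta^2u^2\rho_T-\frac{\theta^2}{25C_0}\sum_tz_t^2(\rho_{t+1}-\rho_t).$$
Each increment $\rho_{t+1}-\rho_t$ with $|z_t|\ge12C_0|u|$ contributes a nonpositive amount to this expression. After any other positive increment, $\rho_{t+1}=\psi''(z_t)$ with $|z_t|<12C_0|u|$. So $\rho_0$ and these other increments sum to at most $\max_{|z|\le12C_0|u|}\psi''(z)$. Therefore (10) is at most
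$$5C_0\theta^2u^2\max_{|z|\le12C_0|u|}\psi''(z).$$
By (14) and (15), with $J$ the segment between $0$ and $u/2$, this is at most $C\theta^2B_\psi(u,0)$. ∎
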